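# Sharp Tail Conditions for the Leave-One-Out Gaussian-Kernel Profile Likelihood in Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The maximum profile likelihood estimator of Chen, Tang, Gao and Shi maximizes a leave-one-out kernel likelihood of the regression residuals and was proposed as a safeguard against heavy-tailed errors. We determine how heavy the tails may be. We assume a fixed number of bounded continuous covariates, a positive error density whose score is bounded with two bounded derivatives, the Gaussian kernel, and a bandwidth of order $n^{-\gamma}$ with $0<\gamma<1/4$. We obtain necessary and sufficient tail conditions for consistency, $\sqrt n$-consistency and efficiency over a compact parameter set, and for consistency over the whole space. For power tails that are too heavy for efficiency, the limit law over a compact set is governed by a nearest-neighbour series of a Poisson process. For standard Student errors with $\nu$ degrees of freedom and $\gamma=1/5$, the estimator is efficient exactly when $\nu>10$. Its adaptive lasso version, computed over a cube and tuned by the recommended criterion, asymptotically selects the true model if $\nu\ge10$, every variable if $1<\nu<10$, and no variable if $\nu\le1$.

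*Key words:* adaptive lasso, extreme spacings, heavy tails, leave-one-out likelihood, Poisson process, profile likelihood, variable selection

## 1. Introduction

When the errors of a linear regression model have heavy tails, least squares is inefficient and may be inconsistent. One remedy is to estimate the error density from the residuals and use it as a likelihood. Stone (1975) and Bickel (1982) showed that one-step estimators built from a suitably truncated kernel score attain the information bound. Yuan & De Gooijer (2007), Yao & Zhao (2013) and Chen *et al.* (2017) studied estimators that maximize a kernel likelihood, and gave sufficient conditions for consistency or efficiency. Feng *et al.* (2024) constructed the best convex alternative.

Chen *et al.* (2014) proposed to maximize the leave-one-out kernel likelihood of the residuals, with no trimming. They added an adaptive lasso penalty (Zou, 2006) to select variables. Their maximum profile likelihood (MPL) estimator and its adaptively penalized (AMPL) version are intended for errors as heavy as the Cauchy. We ask which tails these estimators can actually bear.

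Work on density estimation gives reason for caution. Schuster & Gregory (1981) and Broniatowski *et al.* (1989) showed that extreme spacings can ruin the bandwidth chosen by leave-one-out likelihood. Hall (1987) and Hall & Morton (1993) described how the tails of the kernel and the density interact in Kullback–Leibler loss and entropy estimation. The importance of extreme spacings is their insight. Those results concern the bandwidth or the value of the criterion, and they do not determine the behaviour of the regression coefficients. Indeed, we find a range of tails in which the average criterion tends to $-\infty$ at every parameter value while its maximizer over a compact set remains consistent.

We answer the question for the Gaussian kernel, bounded continuous covariates, errors with a smooth bounded score, and bandwidths of order $n^{-\gamma}$ with $0<\gamma<1/4$. There are three critical tail indices,
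$$\alpha_1=\frac1{1-2\gamma},\qquad \alpha_2=\frac2{1-2\gamma},\qquad \alpha_3=\frac2{1-4\gamma}.$$
They govern consistency over a compact set, consistency over $R^p$, and efficiency, respectively. For the usual choice $\gamma=1/5$ they equal $5/3$, $10/3$ and $10$. Our conditions are necessary and sufficient, and do not assume regular variation. For power tails we also find the limit laws and the model that is eventually selected. To our knowledge, neither the thresholds nor the limit laws were known. They show that the consistency and normality theorems of Chen *et al.* (2014) need an additional assumption.

Section 2 defines the estimators, Section 3 states the results and Section 4 discusses their scope. The conditions and all proofs are in the Appendix.

## 2. The penalized profile likelihood

Consider the model
$$y_i=X_i^\top\beta^*+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $\epsilon_i$ is independent of $X_i\in R^p$ and has density $f$. Write $\psi=f'/f$, $I=E\psi(\epsilon_1)^2$, $\Sigma=\mathrm{Var}X_1$, $T(x)=\Pr(|\epsilon_1|>x)$ and $\mathcal A=\{j:\beta_j^*\ne0\}$.

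### 2.1. The estimators and their tuning

Let $K$ be the standard normal density and $\epsilon_i(\beta)=y_i-X_i^\top\beta$. The profile likelihood is
$$\ell(\beta)=\sum_{i=1}^n\log\Big\{\frac1{nh}\sum_{j\ne i}K\Big(\frac{\epsilon_j(\beta)-\epsilon_i(\beta)}h\Big)\Big\}. \tag{2}$$
The bandwidth may depend on the data, but not on $\beta$, and satisfies $n^\gamma h\to_p h_0\in(0,\infty)$. An example is the rule $0.9\min(\mathrm{SD},\mathrm{IQR}/1.34)n^{-1/5}$ of Silverman (1986), computed from the residuals of a consistent preliminary fit.

The MPL estimator $\hat\beta$ is any maximizer of $\ell$ over a compact set $\Theta$. We write $\hat\beta^{\rm U}$ for any maximizer over $R^p$. The AMPL estimator is
$$\hat\beta(\lambda)\in\arg\min_{\beta\in\Theta}\Big\{-\ell(\beta)+\lambda\sum_{j=1}^p|\beta_j|/\hat\beta_j^{2}\Big\}. \tag{3}$$
Chen *et al.* (2014) tune it by minimizing
$$BIC(\lambda)=\log\{-\ell(\hat\beta(\lambda))\}+df_\lambda\frac{\log n}n, \tag{4}$$
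where $df_\lambda$ counts the non-zero coordinates of $\hat\beta(\lambda)$.

With $\delta=\beta-\beta^*$, let $f_\delta$ be the density of $\epsilon_1-X_1^\top\delta$ and put
$$J(\delta)=E\log\{f(\epsilon_1)/f_\delta(\epsilon_1-X_1^\top\delta)\}. \tag{5}$$
This is the gap in the entropy inequality that motivates the method.

### 2.2. The effect of leaving out an observation

An isolated residual at distance $d$ from its nearest neighbour contributes about $-d^2/(2h^2)$ to (2). The criterion therefore contains a least squares problem for the gaps between extreme residuals, magnified by $h^{-2}$. The following series is the limit of its normalized gradient.

Suppose that $x^\alpha\Pr(\pm\epsilon_1>x)\to c_\pm$. Let $\{\zeta_k\}$ be a Poisson process on $R\setminus\{0\}$ whose mean measure gives mass $c_+x^{-\alpha}$ to $(x,\infty)$ and $c_-x^{-\alpha}$ to $(-\infty,-x)$. Attach to its points independent copies $\tilde X_k$ of $X_1$. Let $\zeta_{k^*}$ be the nearest neighbour of $\zeta_k$, and define
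$$S=\sum_k(\zeta_{k^*}-\zeta_k)(\tilde X_{k^*}-\tilde X_k). \tag{6}$$
The spacings telescope and the marks are bounded, so the series converges absolutely for every $\alpha>0$.

## 3. Asymptotic properties of the estimators

### 3.1. The maximum profile likelihood estimator

We call $\hat\beta$ efficient if
$$\sqrt n(\hat\beta-\beta^*)=-(I\Sigma)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(\epsilon_i)(X_i-EX_1)+o_p(1). \tag{7}$$

**Theorem 1.** *Under conditions* (a)–(c) *in the Appendix, the following hold as $x\to\infty$.*

(i) *$\hat\beta$ is consistent if and only if $x^{\alpha_1}T(x)\to0$.*

(ii) *$\hat\beta$ is $\sqrt n$-consistent if and only if $x^{\alpha_3}T(x)=O(1)$.*

(iii) *$\hat\beta$ is efficient if and only if $x^{\alpha_3}T(x)\to0$.*

The next result covers every power tail for which efficiency fails.

**Theorem 2.** *Suppose conditions* (a)–(d) *hold, so that the errors have tail index $\alpha$. Let $Z\sim N(0,I\Sigma)$ be independent of $S$.*

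(i) *If $\alpha=\alpha_3$, then $\sqrt n(\hat\beta-\beta^*)\to_d(I\Sigma)^{-1}(Z+S/h_0^2)$.*

(ii) *If $\alpha_1<\alpha<\alpha_3$, then $n^{1-2\gamma-1/\alpha}(\hat\beta-\beta^*)\to_d(I\Sigma)^{-1}S/h_0^2$.*

(iii) *If $\alpha=\alpha_1$, then $\hat\beta\to_d\arg\max_{\beta\in\Theta}\{S^\top\beta/h_0^2-J(\beta-\beta^*)\}$.*

(iv) *If $\alpha<\alpha_1$, then $\hat\beta\to_d\arg\max_{\beta\in\Theta}S^\top\beta$. Moreover, any fixed bounded set contains no stationary point of $\ell$, with probability tending to one.*

*The vector $S$ has a density, and the maximizers in* (iii) *and* (iv) *are almost surely unique.*

In case (iv), the limit lies on the boundary of $\Theta$ and its law does not depend on $\beta^*$.

Without the restriction to $\Theta$ there is a second kind of failure. The criterion can be increased by inflating the coefficients until the bulk of the residuals covers the outliers.

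**Theorem 3.** *Under conditions* (a)–(c), *$\hat\beta^{\rm U}$ is consistent if and only if*
$$x^{\alpha_2}(\log x)^{-\alpha_1}T(x)\to0.$$
*If condition* (d) *also holds with $\alpha<\alpha_2$, then $\hat\beta^{\rm U}$ diverges, and $n^{1/\alpha}/\|\hat\beta^{\rm U}\|=O_p(1)$.*

When $\hat\beta^{\rm U}$ is consistent, it maximizes $\ell$ over $\Theta$ with probability tending to one, so Theorems 1 and 2 apply to it.

*Remark 1.* Take $X_1$ uniform on a cube, Student errors, the Gaussian kernel and $h=n^{-1/6}$. Conditions (a)–(e) of Chen *et al.* (2014) then hold. In particular, their (c, 4) follows from finite entropy and the boundedness of $\psi$ and $\psi'$, and their (c, 5) follows from Lemma 2 below. Here $\alpha_1=3/2$ and $\alpha_3=6$. Their Theorem 1 therefore fails for Cauchy errors, and their Theorem 2 fails for $t_3$ errors, whether the maximum is taken over $\Theta$ or over $R^p$.

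*Remark 2.* The inconsistency over $\Theta$ is caused by omitting the term $j=i$ from (2). If this term is kept, as in Chen *et al.* (2017), then (8) below shows that the maximizer over $\Theta$ is consistent under (a)–(c) alone.

### 3.2. The adaptively penalized maximum profile likelihood estimator

Criterion (4) requires $-\ell>0$, so we assume that the entropy $H=-E\log f(\epsilon_1)$ is positive. This holds for every standard Student law. Let $\hat\lambda$ minimize (4) over $[0,\infty)$ to within $1/n$, and let $\hat{\mathcal A}$ be the support of $\hat\beta(\hat\lambda)$.

**Theorem 4.** *Suppose conditions* (a)–(d) *hold, $H>0$, and $\Theta=[-t,t]^p$ for some $t>0$. Then, with probability tending to one,*
$$\hat{\mathcal A}=\begin{cases}\mathcal A,&\alpha\ge\alpha_3,\\ \{1,\dots,p\},&1<\alpha<\alpha_3,\\ \emptyset,&\alpha\le1.\end{cases}$$

### 3.3. The asymptotic relative efficiency

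The Student law with $\nu$ degrees of freedom satisfies conditions (b) and (d) with $\alpha=\nu$. Table 1 collects the conclusions.

Table 1. *Large-sample behaviour for standard Student errors, $\gamma=1/5$ and $\Theta=[-t,t]^p$*

| Degrees of freedom | MPL over $\Theta$ | MPL over $R^p$ | Selected variables |
|---|---|---|---|
| $\nu\le1$ | inconsistent | diverges | none |
| $1<\nu\le5/3$ | inconsistent | diverges | all |
| $5/3<\nu<10/3$ | error of order $n^{1/\nu-3/5}$ | diverges | all |
| $10/3\le\nu<10$ | error of order $n^{1/\nu-3/5}$ | as over $\Theta$ | all |
| $\nu=10$ | $\sqrt n$-consistent, inefficient | as over $\Theta$ | true model |
| $\nu>10$ | efficient | as over $\Theta$ | true model |

Chen *et al.* (2014) give $\nu(\nu+1)/\{(\nu-2)(\nu+3)\}$ as the efficiency of MPL relative to least squares. In the setting of Table 1, this value is correct for $\nu>10$. For $2<\nu<10$ the relative efficiency is zero, because least squares is $\sqrt n$-consistent and MPL is not. For $t_3$ errors, for example, the error of $\hat\beta$ has order $n^{-4/15}$.

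## 4. Concluding remarks

With the Gaussian kernel, the leave-one-out profile likelihood needs much lighter tails for $\sqrt n$-consistency than least squares does. Under our conditions with $\gamma=1/5$, a finite tenth moment guarantees efficiency, and no lower moment guarantees even the $\sqrt n$ rate.

We have not treated kernels with heavier tails, unbounded covariates, or bandwidths that are themselves inflated by outliers. The simulations of Chen *et al.* (2014) use normal covariates and $n=100$, and do not specify the kernel. Our asymptotic results do not describe those experiments.

## References

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–671.

Broniatowski, M., Deheuvels, P. & Devroye, L. (1989). On the relationship between stability of extreme order statistics and convergence of the maximum likelihood kernel density estimate. *Ann. Statist.* **17**, 1070–1086.

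Chen, X., Ma, X. & Zhou, W. (2017). Distribution regression. arXiv:1712.08781.

Chen, Z., Tang, M.-L., Gao, W. & Shi, N.-Z. (2014). New robust variable selection methods for linear regression models. *Scand. J. Statist.* **41**, 725–741.

Davis, R. A., Knight, K. & Liu, J. (1992). M-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.* **40**, 145–180.

Feng, O. Y., Kao, Y.-C., Xu, M. & Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Hall, P. (1987). On Kullback–Leibler loss and density estimation. *Ann. Statist.* **15**, 1491–1519.

Hall, P. & Morton, S. C. (1993). On the estimation of entropy. *Ann. Inst. Statist. Math.* **45**, 69–88.

Resnick, S. I. (1987). *Extreme values, regular variation, and point processes*, Springer, New York.

Schuster, E. F. & Gregory, G. G. (1981). On the nonconsistency of maximum likelihood nonparametric density estimators. In *Computer science and statistics: proceedings of the 13th symposium on the interface* (ed. W. F. Eddy), Springer, New York; 295–298.

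Silverman, B. W. (1986). *Density estimation for statistics and data analysis*, Chapman & Hall, London.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267–284.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak convergence and empirical processes*, Springer, New York.

Wang, H., Li, B. & Leng, C. (2009). Shrinkage tuning parameter selection with a diverging number of parameters. *J. Roy. Statist. Soc. Ser. B* **71**, 671–683.

Yao, W. & Zhao, Z. (2013). Kernel density-based linear regression estimate. *Comm. Statist. Theory Methods* **42**, 4499–4512.

Yuan, A. & De Gooijer, J. G. (2007). Semiparametric regression with kernel error model. *Scand. J. Statist.* **34**, 841–869.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418–1429.

## Appendix

*Conditions:*

(a) The pairs $(X_i,\epsilon_i)$ are independent and identically distributed, $X_i$ is independent of $\epsilon_i$, and $p$ is fixed. The vector $X_1$ has a bounded density with compact connected support. The set $\Theta$ is compact and has $\beta^*$ in its interior.

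(b) The density $f$ is positive, $\psi$ is twice continuously differentiable, and $\psi,\psi',\psi''$ are bounded.

(c) The kernel is Gaussian, $h$ does not depend on $\beta$, and $n^\gamma h\to_ph_0\in(0,\infty)$ for some $0<\gamma<1/4$.

(d) For some $\alpha>0$, $x^\alpha\Pr(\pm\epsilon_1>x)\to c_\pm$ with $0<c_++c_-<\infty$.

Condition (b) covers the Student and logistic laws, but not the normal. It implies $|\log f(x+u)-\log f(x)|\le C|u|$, so $f$ is bounded and Lipschitz.

*Notation.* Since (2) involves only differences, we assume $EX_1=0$. Let $\|X_1\|\le B$, and write
$$L=\log n,\qquad M_n=\max_i|\epsilon_i|,\qquad U_n=-\sum_i\psi(\epsilon_i)X_i.$$
We regard $\ell$ as a function of $\delta=\beta-\beta^*$ and put $\hat\delta=\hat\beta-\beta^*$. Define
$$r_i=\epsilon_i-X_i^\top\delta,\qquad u_{ij}=(r_j-r_i)/h,\qquad d_i=\min_{j\ne i}|r_j-r_i|,$$
$$D_i=\sum_{j\ne i}K(u_{ij}),\qquad A_i=D_i+K(0),\qquad \pi_{ij}=K(u_{ij})/D_i.$$
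We split $\ell=\bar\ell+\Delta$, where $\bar\ell=\sum_i\log\{A_i/(nh)\}$ and $\Delta\le0$.

We may assume $h_0/2\le n^\gamma h\le2h_0$. "Uniformly" means uniformly over such $h$ and over $\|\delta\|\le R$, where $R$ is fixed and as large as needed. This accounts for the randomness of $h$. The positive constants $c$ and $C$ may change from line to line.

**Lemma 1.** *For any residuals and fixed $s,k\ge0$, the following hold.*

(i) *The sum of $1/A_i$ over the residuals in an interval of length $h$ is at most $1/K(1)$. Also, $\sum_ie^{s|u_{ij}|}K(u_{ij})/A_i\le C_s$ for each $j$.*

(ii) $\sum_j(1+|u_{ij}|)^kK(u_{ij})/A_i\le C_kL^{k/2}$.

(iii) $\sum_{j\ne i}\pi_{ij}\{(r_j-r_i)^2-d_i^2\}\le2h^2L$.

(iv) $|\ell+\sum_id_i^2/(2h^2)|\le CnL$.

*Proof.* If an interval of length $h$ contains $N$ residuals, each of them has $A_i\ge NK(1)$. Summing over a partition into such intervals gives (i). For (ii), split the sum at $|u_{ij}|=2\sqrt L$; each term beyond this point is at most $C_k/n$. For (iii), use $\pi_{ij}\le K(u_{ij})/K(d_i/h)$ and $-\sum_j\pi_{ij}\log\pi_{ij}\le L$. Part (iv) follows from $K(d_i/h)\le D_i\le nK(d_i/h)$. □

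**Lemma 2.** *Let $\mu_\delta(r)=E(X_1\mid r_1=r)$. Under* (a) *and* (b), *for $\|\delta\|\le R$, the functions $\mu_\delta(r)$ and $\mu_\delta'(r)$ are Lipschitz in $(\delta,r)$, and $\|\mu_\delta'\|+\|\mu_\delta''\|\le C\|\delta\|$. Moreover,*
$$\nabla J(\delta)=-E\mu_\delta'(r_1)=I\Sigma\delta+O(\|\delta\|^2),\qquad J(\delta)\ge c\|\delta\|^2.$$

*Proof.* Given $r_1=r$, the law of $X_1$ has density $f(r+x^\top\delta)/f_\delta(r)=1+O(\|\delta\|)$ with respect to its marginal law. This density has bounded logarithmic derivatives in $(\delta,r)$. Let $\Psi$ be $\psi(r+X_1^\top\delta)$ minus its conditional mean. Differentiation gives
$$\mu_\delta'=E(X_1\Psi\mid r),\qquad \mu_\delta''=\mathrm{Cov}\{X_1,\psi'(r+X_1^\top\delta)+\Psi^2\mid r\}.$$
The first assertions follow from (b), as does $\mu_\delta'(r)=\psi'(r)\Sigma\delta+O(\|\delta\|^2)$.

Now differentiate (5). Since $\int\partial f_\delta/\partial\delta=0$, we get $\nabla J=\int\mu_\delta f_\delta'=-\int\mu_\delta'f_\delta$. The expansion follows from $E\psi'(\epsilon_1)=-I$.

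Finally, $J(\delta)$ is the mutual information of $X_1$ and $r_1$. It vanishes only if $X_1^\top\delta$ is constant, that is, only if $\delta=0$. The expansion and compactness give the lower bound. □

**Lemma 3.** *Under* (a)–(c), *uniformly,*
$$\nabla\bar\ell(\delta)=-n\nabla J(\delta)+o_p(n\|\delta\|+n^{3/4}), \tag{8}$$
$$\nabla\bar\ell(\delta)=U_n-n\nabla J(\delta)+o_p(n\|\delta\|+\sqrt n+M_n/h^2). \tag{9}$$

*Proof. Step 1: proof of* (8). Differentiation gives
$$\nabla\bar\ell=\frac1h\sum_{i,j}\frac{u_{ij}K(u_{ij})}{A_i}(X_j-X_i)=-\sum_iw_iX_i,\qquad w_i=\frac1h\sum_ju_{ij}K(u_{ij})\Big(\frac1{A_i}+\frac1{A_j}\Big).$$
By Lemma 1, $|w_i|\le C\sqrt L/h$.

Fix $(\delta,h)$ and condition on the residuals. The $w_i$ are then fixed, and the $X_i$ are independent with means $\mu_\delta(r_i)$. For either $\omega_i=w_i$ or $\omega_i=w_i-\psi(r_i)$, Hoeffding's inequality gives
$$\Big\|\sum_i\omega_i\{X_i-\mu_\delta(r_i)\}\Big\|\le C\Big\{1+\Big(L\sum_i\omega_i^2\Big)^{1/2}\Big\}. \tag{10}$$
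For $C$ large, the failure probability is smaller than any prescribed power of $1/n$. Both sides are Lipschitz in $(\delta,h)$ with a deterministic constant polynomial in $n$, because $A_i\ge K(0)$. A union bound over a net of polynomial size shows that (10) holds uniformly, with probability tending to one. For $\omega_i=w_i$, its right side is $O(\sqrt nL/h)=o(n^{3/4})$.

By Taylor's formula and Lemmas 1 and 2,
$$-\sum_iw_i\mu_\delta(r_i)=\sum_j\kappa_j\mu_\delta'(r_j)+O(nh\|\delta\|),\qquad \kappa_j=\sum_i\frac{u_{ij}^2K(u_{ij})}{A_i}\le C.$$
The empirical measure of $(X_i,\epsilon_i)$ has error $O_p(n^{-1/2})$ uniformly over half-spaces, which form a Vapnik–Chervonenkis class (van der Vaart & Wellner, 1996). For a fixed integrable $\phi$ of bounded variation, integration by parts therefore gives
$$\frac1{nh}\sum_i\phi\Big(\frac{r_i-x}h\Big)=\int\phi(u)f_\delta(x+hu)\,du+o_p(n^{-1/4}), \tag{11}$$
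simultaneously for all $x$, $h$ and $\delta\in R^p$. In particular, $A_i/(nh)=f_\delta(r_i)+o_p(1)$.

Fix $a>0$ and restrict $\epsilon_j$ to a compact set, so that $f_\delta(r_j)$ is bounded below. By (11), the terms of $\kappa_j$ with $|u_{ij}|\le a$ sum to $\int_{-a}^au^2K(u)\,du+o_p(1)$, uniformly in such $j$. The other terms sum to at most $C/a$. Letting $a$ and the compact set grow gives $\sum_j|\kappa_j-1|=o_p(n)$ uniformly. Hoeffding's inequality and a net also give $\sum_j\mu_\delta'(r_j)=-n\nabla J(\delta)+O_p(\sqrt{nL})$. This proves (8).

*Step 2: increments of the gradient.* Put $\rho=n^{-1/4}$ and $\Phi(\delta)=\nabla\bar\ell(\delta)+nI\Sigma\delta$. By (8), $\Phi=o_p(n\rho)$ on the ball $\|\delta\|\le\rho$.

By the chain rule and Lemma 1(ii), the partial derivatives of $\bar\ell$ of order $k\ge1$ are bounded by $C_kn(\sqrt L/h)^k$. Let $\Pi$ be the Taylor polynomial of $\Phi$ at zero of degree $k$. On the ball,
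$$\|\nabla\Phi-\nabla\Pi\|\le C_kn(\sqrt L/h)^{k+2}\rho^k.$$
Since $\gamma<1/4$, we can fix $k$ so that this bound is eventually at most one. Then $\|\Phi-\Pi\|\le\rho$ on the ball.

All norms on polynomials of degree at most $k$ are equivalent. After rescaling the ball, this gives the Markov-type inequality $\sup\|\nabla\Pi\|\le C\rho^{-1}\sup\|\Pi\|=o_p(n)$. Hence
$$\nabla\bar\ell(\delta)=\nabla\bar\ell(0)-n\nabla J(\delta)+o_p(n\|\delta\|)$$
on the ball. Outside it, the same statement follows by applying (8) at $\delta$ and at zero.

*Step 3: the gradient at zero.* With probability tending to one, the number of errors in every interval differs from its mean $e$ by at most $C(\sqrt{eL}+L)$. To see this, apply Bernstein's inequality to intervals whose endpoints are quantiles of order $0,1/n,\dots,1$, and use monotonicity. We work on this event.

Fix $i$, put $m=nhf(\epsilon_i)$, and suppose first that $m\ge L^2$. Let
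$$\xi=\sqrt{L/m},\qquad g(u)=f(\epsilon_i+hu)/f(\epsilon_i),\qquad G=K*g.$$
For large $n$ we have $|\log g(u)|\le|u|$, $G(u)\ge ce^{-|u|}$ and $|G'|\le CG$. The count between $\epsilon_i$ and $\epsilon_i+hu$ has error at most $Cm\xi e^{|u|}$. For smooth $\phi$ with Gaussian decay, integration by parts gives
$$\Big|\frac1m\sum_j\phi(u_{ij})-\int\phi g\Big|\le C\xi\int|\phi'(u)|e^{|u|}\,du. \tag{12}$$
Taking translates of $K$ gives $A_i\ge cm$ and, for every $j$,
$$\Big|\frac1{A_j}-\frac1{mG(u_{ij})}\Big|\le\frac{C\xi e^{2|u_{ij}|}}{A_j}.$$
Also, (12) gives $|\sum_ju_{ij}K(u_{ij})|\le Cm$. Substitute these bounds into $w_i$, control the errors by Lemma 1(i), and apply (12) once more. We obtain
$$hw_i=\int uK(u)\Big\{\frac1{G(0)}+\frac1{G(u)}\Big\}g(u)\,du+O(\xi).$$
Both $g(u)$ and $G(u)$ equal $1+h\psi(\epsilon_i)u+O(h^2e^{2|u|})$, so the integral is $h\psi(\epsilon_i)+O(h^2)$. Thus
$$\{w_i-\psi(\epsilon_i)\}^2\le Ch^2+\frac{CL^3}{nh^3f(\epsilon_i)}.$$
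This also holds when $m<L^2$, because $|w_i|\le C\sqrt L/h$.

The variable $1/\{(1+\epsilon_1^2)f(\epsilon_1)\}$ has finite mean, so $n^{-1}\sum_i1/f(\epsilon_i)=O_p(1+M_n^2)$. Therefore
$$L\sum_i\{w_i-\psi(\epsilon_i)\}^2=o_p(n+M_n^2/h^4).$$
Since $\mu_0=0$, (10) gives $\nabla\bar\ell(0)=U_n+o_p(\sqrt n+M_n/h^2)$. Together with Step 2, this proves (9). □

We next study $\Delta$. Its gradient is $\sum_iv_i$, where
$$v_i=\frac{K(0)}{h^2A_i}\sum_{j\ne i}\pi_{ij}(r_j-r_i)(X_j-X_i).$$
Let $\epsilon_{i^*}$ be the nearest neighbour of $\epsilon_i$ among the errors. Let $\Gamma_i$ be the amount by which its second nearest neighbour is farther away. Call a sequence $b_n$, possibly defined along a subsequence, *admissible* if eventually $b_n\ge n^c$ and $nT(b_n/L)\le L^C$.

**Lemma 4.** *Suppose* (a)–(c) *hold.*

(i) *If $b_n$ is admissible, then $h^2\sum_{i:|\epsilon_i|\le s}\|v_i\|\le Cs+o_p(b_n)$, uniformly and for all $s\ge1$.*

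(ii) *If $\|\delta\|\le R$, $|\epsilon_{i^*}-\epsilon_i|\ge2BR+1$ and $\Gamma_i\ge8B\|\delta\|$, then*
$$h^2v_i=(\epsilon_{i^*}-\epsilon_i)(X_{i^*}-X_i)+O(1+h^2L/\Gamma_i).$$

*Proof.* Lemma 1(iii) gives
$$h^2\|v_i\|\le C(d_i+h\sqrt L/A_i). \tag{13}$$
The sum of $d_i$ over any set of at least two residuals is at most twice the range of that set. With probability tending to one, two errors lie in $[-1,1]$, and then $\sum_{|\epsilon_i|\le s}d_i\le4(s+BR)$. By Lemma 1(i),
$$\sum_i1/A_i\le Cb_n/(Lh)+C\,\#\{i:|\epsilon_i|>b_n/L\}.$$
Multiplying by $h\sqrt L$ gives $o_p(b_n)$, which proves (i).

In (ii), $i^*$ remains the nearest neighbour among the residuals, and every other residual is farther away by at least $\Gamma_i/2$. Lemma 1(iii) then gives
$$(1-\pi_{ii^*})d_i\le\sum_{j\ne i,i^*}\pi_{ij}|r_j-r_i|\le4h^2L/\Gamma_i.$$
Also $d_i\ge1$, so $d_i\{1-K(0)/A_i\}\le nd_ie^{-d_i^2/(2h^2)}=O(1)$. Replacing $r_{i^*}-r_i$ by $\epsilon_{i^*}-\epsilon_i$ adds a bounded error. □

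The next lemma uses the classical device of Pólya peaks to avoid assuming regular variation.

**Lemma 5.** *Let $V(x)$ be a positive power of $x$ or $(x^2/\log x)^{\alpha_1}$, and suppose $\limsup_{x\to\infty}V(x)T(x)>0$. For every $Q\ge1$, there are a subsequence and an admissible $b_n$ with $V(b_n)\ge Qn$ such that, for each $\eta\in(0,1)$, the event*
$$E_n(\eta)=\{\text{one }|\epsilon_i|\text{ exceeds }b_n\text{ and all the others are at most }\eta b_n\}$$
*has probability bounded away from zero. If the upper limit is infinite, we can also arrange that $V(b_n)/n\to\infty$.*

*Proof.* Choose $\tau$ so that $x^\tau/V(x)$ eventually increases to infinity. Choose $z_k\to\infty$ along which the upper limit is attained, and let $x_k$ maximize $x^\tau T(x)$ on $[0,z_k]$. Then $x_k\to\infty$, and for large $k$,
$$V(x_k)T(x_k)\ge V(z_k)T(z_k),\qquad T(sx_k)\le s^{-\tau}T(x_k)\quad(0<s\le1).$$
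Put $n=\lceil a/T(x_k)\rceil$ and $b_n=x_k$, where $a>0$ is fixed and small. Then $V(b_n)/n\ge V(z_k)T(z_k)/(2a)\ge Q$ and $nT(b_n/L)\le2aL^\tau$. Finally,
$$\Pr\{E_n(\eta)\}=nT(b_n)\{1-T(\eta b_n)\}^{n-1}\ge a\exp(-a\eta^{-\tau})+o(1).\qquad\square$$

**Lemma 6.** *Suppose* (a)–(c) *hold and $T(x)=O(x^{-a})$ for some $a>0$. With probability tending to one,*
$$\bar\ell(0)\ge-Cn,\qquad -\ell(0)\le C(n+M_n^2/h^2),\qquad \bar\ell(\delta)\le n\log(C/\|\delta\|+n^{-1/4})\quad\text{for all }\delta\ne0.$$

*Proof.* Partition the line into intervals of length $h$, with error counts $N_k$ and probabilities $q_k$. An error $\epsilon_i$ in the $k$th interval has $A_i\ge K(1)N_k$ and $q_k\ge chf(\epsilon_i)$. The inequality $\sum_kN_k\log(N_k/n)\ge\sum_kN_k\log q_k$ gives $\bar\ell(0)\ge\sum_i\log f(\epsilon_i)-Cn$. The entropy $H$ is finite, because $f$ is bounded and has a finite logarithmic moment. The first bound follows from the law of large numbers.

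The second follows from $-\Delta(0)\le n\log2+\sum_id_i^2/(2h^2)$ and $\sum_id_i\le4M_n$. For the third, condition (a) implies that the density of $X_1^\top\delta$, and hence $f_\delta$, is at most $C/\|\delta\|$. Now apply (11). □

**Proof of Theorem 1.** *Sufficiency.* If $x^\alpha T(x)$ is bounded, then $b_n=n^{1/\alpha}$ is admissible and $M_n=O_p(b_n)$. Lemma 3 and Lemma 4(i) give, uniformly,
$$\nabla\ell(\delta)=U_n-n\nabla J(\delta)+o_p(n\|\delta\|+\sqrt n)+O_p(b_n/h^2). \tag{14}$$
If $x^\alpha T(x)\to0$, then $M_n=o_p(b_n)$ and the last term is $o_p(b_n/h^2)$.

For $\alpha=\alpha_1$, $b_n/h^2$ has order $n$. Integrating (14) along segments gives $\ell(\delta)-\ell(0)=-nJ(\delta)+o_p(n)$, and consistency follows.

For $\alpha=\alpha_3$, $b_n/h^2$ has order $\sqrt n$, and
$$0\le\ell(\hat\delta)-\ell(0)\le O_p(\sqrt n)\|\hat\delta\|-\{c-o_p(1)\}n\|\hat\delta\|^2.$$
Hence $\hat\delta=O_p(n^{-1/2})$. If $x^{\alpha_3}T(x)\to0$, then $\nabla\ell(\hat\delta)=0$ and (14) give (7).

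*Necessity.* Suppose that one of the three properties holds but its tail condition fails. In each case $\hat\delta\to_p0$, so $\nabla\ell(\hat\delta)=0$ with probability tending to one. Apply Lemma 5 with $Q=1$ and with $V(x)=x^{\alpha_1}$ in case (i) or $V(x)=x^{\alpha_3}$ otherwise.

On $E_n(\eta)$, with $\eta<1/2$, let $i$ index the outlier. Then $\Gamma_i$ is the gap between the second and third largest errors, or between the second and third smallest. By (b), $f(x)\le C\Pr(\epsilon_1>x)$. The map $x\mapsto-\log\Pr(\epsilon_1>x)$ is therefore increasing and Lipschitz, and it turns the errors into standard exponential variables. Their corresponding gap is exponential with mean $1/2$. The lower tail is treated in the same way. Thus $1/\Gamma_i=O_p(1)$, and Lemma 4(ii) applies at $\hat\delta$.

Choose $c_0>0$ with $\Pr(\|X_1-X_2\|\ge c_0)\ge1/2$. By independence, the event $E_n(\eta)\cap\{\|X_{i^*}-X_i\|\ge c_0\}$ has probability bounded away from zero. On it, outside an event of vanishing probability, Lemma 4 gives
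$$h^2\|\nabla\Delta(\hat\delta)\|\ge c_0M_n/2-C\eta b_n-o_p(b_n)\ge c_0M_n/3,$$
provided $\eta$ is small. Since $\nabla\Delta(\hat\delta)=-\nabla\bar\ell(\hat\delta)$, (9) yields
$$\frac{c_0b_n}{4h^2}\le\|U_n-n\nabla J(\hat\delta)\|+o_p(n\|\hat\delta\|+\sqrt n).$$
In case (i), the left side is at least $cn$ and the right side is $o_p(n)$. In case (ii), the left side divided by $\sqrt n$ diverges and the right side is $O_p(\sqrt n)$. In case (iii), the left side is at least $c\sqrt n$ and the right side is $o_p(\sqrt n)$. Each case is a contradiction. □

**Proof of Theorem 2.** We use point process convergence, as Davis *et al.* (1992) did for M-estimators. Put $b_n=n^{1/\alpha}$ and $\theta_n=b_n/(nh^2)$.

By (d), the points $(\epsilon_i/b_n,X_i)$ converge in distribution to $\{(\zeta_k,\tilde X_k)\}$, in the vague topology away from the zero first coordinate (Resnick, 1987, Proposition 3.21). This holds jointly with $U_n/\sqrt n\to_dZ$, and the limits are independent. Indeed, the joint characteristic and Laplace functional is the $n$th power of a single expectation. The cross term in that expectation is $O(n^{-1/2})O(n^{-1})$, because $\psi(\epsilon_1)X_1$ is bounded.

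Let $S_n=b_n^{-1}\sum_i(\epsilon_{i^*}-\epsilon_i)(X_{i^*}-X_i)$, and fix $\eta>0$. The terms with $|\epsilon_i|\le\eta b_n$ contribute at most $C\eta$, with probability tending to one. The terms of $S$ with $|\zeta_k|\le\eta$ obey the same bound.

Almost surely, finitely many points have $|\zeta_k|>\eta$ and none has $|\zeta_k|=\eta$. Each has infinitely many points between itself and zero. Its two smallest neighbour distances are therefore smaller than $|\zeta_k|$, and they are almost surely positive and distinct. By the continuous mapping theorem, the remaining part of $S_n$ converges to the remaining part of $S$. Moreover, the corresponding $|\epsilon_{i^*}-\epsilon_i|/b_n$ and $\Gamma_i/b_n$ are bounded away from zero in probability.

Apply both parts of Lemma 4 and let $\eta\downarrow0$. We obtain $(U_n/\sqrt n,S_n)\to_d(Z,S)$ and $\nabla\Delta=n\theta_n\{S_n+o_p(1)\}$ uniformly. With $\rho_n=n^{-1/2}+\theta_n$, Lemma 3 now gives, for every $\alpha>0$,
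$$\nabla\ell(\delta)=U_n+n\theta_nS_n-n\nabla J(\delta)+o_p\{n(\|\delta\|+\rho_n)\}, \tag{15}$$
$$\ell(\delta)-\ell(0)=\delta^\top(U_n+n\theta_nS_n)-nJ(\delta)+o_p\{n\|\delta\|(\|\delta\|+\rho_n)\}. \tag{16}$$

Consider the mark of the Poisson point of largest modulus. Given the points and all other marks, $S$ is affine in this mark. Its scalar coefficient is non-zero, since every contribution to it has the sign of that point. Hence $S$ has a density.

Note that $\theta_n=h_0^{-2}n^{1/\alpha+2\gamma-1}\{1+o_p(1)\}$. If $\alpha>\alpha_1$, then $\rho_n\to_p0$, and (16) gives $\hat\delta=O_p(\rho_n)$. Equation (15) then gives
$$\hat\delta=(I\Sigma)^{-1}(U_n/n+\theta_nS_n)+o_p(\rho_n),$$
which proves (i) and (ii).

If $\alpha\le\alpha_1$, then $\{\ell(\delta)-\ell(0)\}/(n\theta_n)$ converges weakly in the uniform norm. The limit is $S^\top\delta-h_0^2J(\delta)$ for $\alpha=\alpha_1$ and $S^\top\delta$ for $\alpha<\alpha_1$. The maximum of either limit over $\Theta-\beta^*$ is a finite convex function of $S$, and each maximizer is a subgradient. Such a function is differentiable almost everywhere, so the maximizer is almost surely unique. The argmax continuous mapping theorem gives the limits in (iii) and (iv). The assertion about stationary points follows from (15) and $S\ne0$. □

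**Proof of Theorem 3.** For $n\ge2p$, a maximizer exists almost surely. Indeed, if every projection of the $X_i$ in some direction were tied with another, the ties would contain a forest with $p$ edges. The associated differences $X_i-X_j$ are almost surely linearly independent, a contradiction. Thus $\max_id_i$ grows linearly in $\|\delta\|$, and $\ell\to-\infty$.

*Sufficiency.* The tail condition gives $M_n=o_p(h\sqrt{nL})$ and implies the condition of Theorem 1(i). It therefore suffices to exclude $\|\delta\|\ge R$ for one fixed $R$.

For $\|\delta\|\le n^{1/4}$, (13) and Lemma 1(i) give $\|\nabla\Delta\|\le Ch^{-2}\sqrt L(M_n+n^{1/4})$. Since $\gamma<1/4$, it follows that $\Delta(\delta)-\Delta(0)=o_p(n)$ throughout this ball. By Lemma 6, $\bar\ell(\delta)-\bar\ell(0)\le-n$ for $\|\delta\|\ge R$, if $R$ is large. This excludes $R\le\|\delta\|\le n^{1/4}$.

For $\|\delta\|>n^{1/4}$, Lemma 6 gives $\ell(\delta)\le\bar\ell(\delta)\le-nL/4+Cn$, whereas $\ell(0)\ge-o_p(nL)$. This excludes the remaining values.

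*Necessity and divergence.* Let $[z_0,z_1]$ be the support of the first covariate. Fix $\eta,\Lambda>0$, and let $F_n$ be the event that

- the second largest $|\epsilon_i|$ is at most $(1-5\eta)M_n$, and
- every $i$ with $|\epsilon_i|>\eta M_n$ has its first covariate in $[z_0+1/\Lambda,z_1-1/\Lambda]$.

On $F_n$, every $\delta$ with $\|\delta\|\le\eta M_n/B$ has $\max_id_i\ge3\eta M_n$.

Compare this with $\delta^\circ=(\Lambda M_n,0,\dots,0)^\top$. On $F_n$, all residuals at $\delta^\circ$ lie within $\eta M_n$ of the interval $\mathcal I=-\Lambda M_n[z_0,z_1]$. Since $M_n\to_p\infty$, the residuals of the observations with $|\epsilon_j|\le1$ come within $o_p(M_n)$ of every point of $\mathcal I$. Between the smallest and largest of them, the squared spacings of all residuals therefore sum to $o_p(M_n^2)$. On either side, the spacings have total length at most $\{\eta+o_p(1)\}M_n$. Each spacing is a nearest-neighbour distance at most twice, so $\sum_id_i^2\le\{4\eta^2+o_p(1)\}M_n^2$ at $\delta^\circ$.

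By Lemma 1(iv), on $F_n$,
$$\ell(\delta^\circ)-\sup_{\|\delta\|\le\eta M_n/B}\ell(\delta)\ge\{5\eta^2-o_p(1)\}\frac{M_n^2}{2h^2}-CnL. \tag{17}$$
Whenever the right side is positive, $\|\hat\beta^{\rm U}-\beta^*\|>\eta M_n/B$.

If the tail condition fails, apply Lemma 5 with $V(x)=(x^2/\log x)^{\alpha_1}$ and $\eta=1/6$. For large $\Lambda$, we have $\Pr\{F_n\mid E_n(\eta)\}\ge1/2$. Also $b_n^2\ge cQ^{1-2\gamma}h^2nL$. For large $Q$, (17) is therefore positive with probability bounded away from zero along the subsequence. Thus $\hat\beta^{\rm U}$ is inconsistent.

Under (d), $M_n/n^{1/\alpha}$ converges in distribution to a positive variable. The ratio of the second largest $|\epsilon_i|$ to $M_n$ converges to a variable smaller than one, and $\#\{i:|\epsilon_i|>\eta M_n\}$ is tight. Choosing $\eta$ small and then $\Lambda$ large makes $\liminf\Pr(F_n)$ arbitrarily close to one. If $\alpha<\alpha_2$, then $M_n^2/(h^2nL)\to_p\infty$, and (17) proves the last assertion. □

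**Proof of Theorem 4.** Let $W_n=-\ell(\hat\delta)$, and keep the notation of the proof of Theorem 2. For each $\eta>0$, (11) gives $\bar\ell(0)\le\sum_i\log\{f(\epsilon_i)+\eta\}$ with probability tending to one. By (8), $\ell\le\bar\ell\le\bar\ell(0)+o_p(n)$ on $\Theta-\beta^*$. Taking $\eta$ small and using Lemma 6, we obtain, with probability tending to one,
$$nH/2\le W_n=O_p(n+b_n^2/h^2). \tag{18}$$
Thus (4) is well defined.

*Case $\alpha\ge\alpha_3$.* Here the usual arguments of Zou (2006) and Wang *et al.* (2009) apply. Take $\lambda=1$. The penalty weights on $\mathcal A$ are $O_p(1)$, so comparison with $\beta^*$ in (16) gives $\hat\beta(1)-\beta^*=O_p(n^{-1/2})$.

A non-zero coordinate $j\notin\mathcal A$ would require $|\partial_j\ell|=1/\hat\beta_j^2$. This has vanishing probability, since $\partial_j\ell=O_p(\sqrt n)$ by (15) and $\hat\beta_j^2=O_p(1/n)$. Hence $\hat\beta(1)$ has support $\mathcal A$ with probability tending to one, and
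$$BIC(1)=\log W_n+|\mathcal A|L/n+O_p(1/n).$$
Any fit with more variables has $BIC\ge\log W_n+(|\mathcal A|+1)L/n$. Any fit omitting a member of $\mathcal A$ has $-\ell\ge W_n+cn$ by (16), while $W_n=O_p(n)$. With probability tending to one, neither kind of fit is selected.

*Case $1<\alpha<\alpha_3$.* Let $N_{nj}$ be the decrease in the maximum of $\ell$ over $\Theta$ caused by imposing $\beta_j=0$. We claim that $N_{nj}/\{n\min(\theta_n,\theta_n^2)\}$ is bounded away from zero in probability.

Suppose first that $\alpha>\alpha_1$. If $j\in\mathcal A$, then $N_{nj}\ge cn$ with probability tending to one. If $j\notin\mathcal A$, then (16) shows that the constrained maximizer is within $O_p(\theta_n)$ of $\beta^*$, and
$$\frac{N_{nj}}{n\theta_n^2}\to_d\frac{[(I\Sigma)^{-1}S]_j^2}{2[(I\Sigma)^{-1}]_{jj}}.$$
The limit is almost surely positive.

If $\alpha\le\alpha_1$, it suffices to show that the unique limiting maximizer in Theorem 2 has no zero coordinate. For $\alpha<\alpha_1$, it is a vertex of the cube. For $\alpha=\alpha_1$, let $\beta^\circ$ maximize the limiting criterion subject to $\beta_j=0$. It is almost surely unique and depends only on the coordinates of $S$ other than $S_j$. It can be the maximizer over $\Theta$ only if $S_j=h_0^2\partial_jJ(\beta^\circ-\beta^*)$. This event has probability zero, which proves the claim.

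By the claim and (18), $\min_jN_{nj}/W_n$ is at least of order
$$\min\{\theta_n^2,\ (nh^2)^{-1},\ b_n^{-1}\}$$
in probability. For $1<\alpha<\alpha_3$, each of these terms is of larger order than $L/n$. With probability tending to one, every $\lambda$ with $df_\lambda<p$ therefore satisfies
$$BIC(\lambda)-BIC(0)\ge\log\big(1+\min_jN_{nj}/W_n\big)-pL/n>1/n.$$
Hence all variables are selected.

*Case $\alpha\le1$.* The error of largest modulus is at a distance of order $b_n\ge n$ from all the others. Lemma 1(iv) gives $b_n^2/h^2=O_p(W_n)$. By (16), the oscillation of $\ell$ over $\Theta$ is $O_p(b_n/h^2)$. The oscillation of $\log(-\ell)$ is thus $O_p(1/b_n)=o_p(L/n)$, so $\hat\lambda$ minimizes $df_\lambda$ with probability tending to one. Since $\ell$ is Lipschitz on the cube, $\hat\beta(\lambda)=0$ for all sufficiently large $\lambda$. Hence no variable is selected. □
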